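# The sample complexity of low-rank contextual bandits grows as the 5/3 power of the rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner meets users drawn from a population of $m$, offers each one of $n$ actions, and observes a noisy reward. The matrix of mean rewards has rank $k$. Counting parameters suggests that about $k(m+n)/\epsilon^2$ rounds are needed to find an $\epsilon$-optimal policy. This is correct when the users fall into $k$ clusters, and the general low-rank case was left open by Lee et al. (2023).

We show that parameter counting gives the wrong answer. For $m=n$ the sample complexity is $n\min\{n,k^{5/3}\}/\epsilon^2$, up to logarithmic factors. The upper bound is attained in polynomial time for every bounded rank-$k$ matrix, with no incoherence or condition number assumption. The lower bound holds against all adaptive learners, and it also rules out regret of order $\sqrt{k(m+n)T}$.

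Both proofs control local Gram matrices only on average and discard the exceptions, which resembles an idea of Li, Liang and Risteski from weighted low-rank approximation.

## 1 Introduction

Recommendation systems collect their own data: users arrive at random, and the system decides what to show them. With $m$ users, $n$ actions and no structure, learning a policy within $\epsilon$ of the best takes about $mn/\epsilon^2$ rounds. The usual hope for doing better is that the reward matrix has small rank $k$, and so has only about $k(m+n)$ free parameters.

How much the rank saves has remained unknown. Lee et al. (2023) asked whether $mn$ can be replaced by $\mathrm{poly}(k)(m+n)$. For matrices with only $k$ distinct rows they proved the sharp rate $k(m+n)/\epsilon^2$, but for general rank $k$ their bound scales as $\epsilon^{-(k+2)}$. Jedra et al. (2024) recovered the rate $(m+n)/\epsilon^2$ when the rank, the incoherence and the condition number are all constant. To our knowledge, no lower bound exceeded the parameter count by a power of $k$.

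In this paper we determine the dependence on the rank. We give a polynomial-time algorithm that uses $\tilde O(k^{5/3}(m+n)/\epsilon^2)$ rounds on every bounded rank-$k$ matrix, and we prove that the exponent $5/3$ is optimal. In particular, an $n\times n$ problem of rank $n^{3/5}$ is already as hard as an unstructured one, up to logarithms.

Our proofs share a feature with the analysis of weighted alternating minimization by Li, Liang and Risteski (2016). Given weights $W$ and one factor $Y$, what can be learned about row $i$ is governed by the local Gram matrix $Y^\top\mathrm{diag}(W^i)Y$. For non-random weights these matrices cannot be controlled one by one. Those authors observed that control on average is enough if the exceptional rows are clipped.

A bandit learner creates such a weight matrix, namely its table of sample counts, and chooses it adaptively. A similar principle appears in both of our bounds. The algorithm needs a local Gram matrix that is large enough for an average row. The lower bound needs local Gram matrices that are small around an average column, and it clips the run when they are not. We use none of their theorems.

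**Further results.** The lower bound implies that the minimax regret over $T$ rounds is $\tilde\Omega(\min\{T,k^{5/6}\sqrt{nT}\})$ for $k\le n^{3/5}$. We do not prove a matching upper bound on the regret.

## 2 Related work

The closest papers are those of Lee et al. (2023) and Jedra et al. (2024), which we compare with ours in Section 4.1. Jain and Pal (2023) study regret when all users are served in parallel. Lu and Zhang (2026) study the optimal regret in the clustered case.

Entrywise guarantees for noisy matrix completion, such as those of Chen et al. (2020), require the smallest nonzero singular value to exceed the noise level. Our hard instances violate this condition.

Estimating a matrix from a few anchor columns is classical. Krishnamurthy and Singh (2013, 2014) select anchors adaptively, assuming incoherence on one side. Shah et al. (2020) and Stojanovic et al. (2024) use anchors in reinforcement learning with a simulator. Our learner cannot choose its users, so no row can be measured very accurately.

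Several standard tools enter the proofs.

- The algorithm uses regression with replicated measurements (Fuller, 1987), a determinant potential (Abbasi-Yadkori et al., 2011), and the exchangeability bound for leverage scores (Cohen et al., 2015).
- The hard instance is built from nearly orthogonal vectors, as in Lattimore et al. (2020), and resembles Gaussian database alignment (Dai et al., 2019).
- Its analysis uses the block-sorting argument of Candès et al. (2006) and the splitting of Gaussian observations (Leiner et al., 2023). It also uses a martingale estimate of the kind found in work on Fourier growth of decision trees (Girish et al., 2021).

## 3 Problem definition and assumptions

We write $A^i$ for the $i$-th row of $A$ and $\|A\|$ for its spectral norm. The letters $c,C$ denote positive absolute constants. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log((m+n)/(\epsilon\delta))$, where $\delta$ is the failure probability.

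In each round the learner sees a context $i\in[m]$, picks an action $j\in[n]$, and receives a reward with mean $M_{ij}$. We assume the following.

- **(A1)** *Bounded low rank.* $M\in[-1,1]^{m\times n}$ has rank at most $k$, and $k\le\min\{m,n\}$ is known.
- **(A2)** *Random contexts.* Contexts are drawn independently from an unknown distribution $\nu$.
- **(A3)** *Subgaussian noise.* Each reward is drawn afresh from a 1-subgaussian distribution that depends only on $(i,j)$.

At the end the learner outputs a policy $\pi:[m]\to[n]$. Its *loss* is
$$\sum_i\nu_i\Big(\max_jM_{ij}-M_{i,\pi(i)}\Big),$$
and $\pi$ is *$\epsilon$-optimal* if its loss is at most $\epsilon$.

Nothing is assumed about the singular vectors or singular values of $M$. In particular, the only useful actions may be a few columns unrelated to all the others.

## 4 Algorithm and results

We describe the algorithm for a matrix with $N\ge n$ equally likely rows and measure its cost in *sweeps*, where a sweep takes one sample in every row. Appendix B.4 reduces the general problem to this one.

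The main routine takes an accuracy $\eta\le1$ and a fraction $\phi\le1$ of rows that it may give up. With $C_0$ a large constant, set
$$\ell=\Big\lceil C_0\log\frac{m+n}{\epsilon\delta}\Big\rceil,\quad s=k\ell,\quad \lambda=\frac{\eta^2\phi}{k},\quad \sigma^2=k^{1/3}\lambda,\quad p=\Big\lceil\frac{k^{5/3}\ell^3}{\phi}\Big\rceil,\quad q=\Big\lceil\frac{p\ell}{\phi}\Big\rceil.$$

A *table at level $h$* is a noisy copy of $M$ in which each entry is the average of $\lceil h^{-2}\rceil$ fresh samples. An entry is sampled only when it is first needed. A *panel* is a uniformly random set $U$ of $p$ rows. We write $Z_U$ for the rows of $Z$ in $U$, and $Z_{U,S}$ for their restriction to the columns in $S$.

> **Algorithm 1: Select$(\eta,\phi)$**
>
> 1. Let $\mathcal C=[n]$, give each row an empty list, and let $V$ be a table at level $\eta$.
> 2. While $|\mathcal C|>p$:
>    - (a) Let $S=\text{Anchors}(\mathcal C)$, and add $S$ to every list.
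>    - (b) Run $\text{Regress}(\mathcal C,S)$ independently $\ell$ times and take entrywise medians. Each row lists its $p+1$ highest-rated columns of $\mathcal C\setminus S$, or all of them if there are fewer.
>    - (c) Each row $i$ draws $8q\ell$ independent uniform columns of $\mathcal C$ and lists them. Let $v_i$ be the largest $V_{ij}$ among them.
>    - (d) Each $j\in\mathcal C$ draws $q$ independent uniform rows. It stays in $\mathcal C$ only if $V_{ij}>v_i$ for one of them.
> 3. Add $\mathcal C$ to every list. Row $i$ returns its listed column with the largest $V_{ij}$.

> **Algorithm 2: Anchors$(\mathcal C)$**
>
> 1. Let $S=\emptyset$, and let $Z,Z'$ be new tables at level $\sigma$.
> 2. Repeat $\lceil40s|\mathcal C|/p\rceil$ times: draw a uniform $j\in\mathcal C$ and a panel $U$, and add $j$ to $S$ if $j\notin S$ and
> $$\min\big\{v^\top(Z_U^\top Z'_U/p+\lambda I)v:\ v_j=1,\ \mathrm{supp}\,v\subseteq S\cup\{j\}\big\}>3\lambda.$$
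> 3. Return $S$.

> **Algorithm 3: Regress$(\mathcal C,S)$**
>
> 1. Let $Z,Z',Z''$ be new tables at level $\sigma$, and let $R$ be a new table at level $\eta$.
> 2. For each $j\in\mathcal C\setminus S$, draw a new panel $U$ and compute
> $$\hat w_j=(Z_{U,S}^\top Z'_{U,S}/p+\lambda I)^{-1}Z_{U,S}^\top R_{U,j}/p.$$
> 3. Return the estimates $\hat M_{ij}=Z''_{i,S}\,\hat w_j$.

We can now state the main results.

**Theorem 1 (Main, upper bound).** *Under (A1)–(A3), for all $\epsilon,\delta\in(0,1)$, there is a learner that outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ after*
$$\tilde O\big(k^{5/3}(m+n)/\epsilon^2\big)$$
*rounds. It uses $\mathrm{poly}(m,n,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

**Theorem 2 (Main, lower bound).** *Let $m=n\ge C$, $k\ge C\log^3n$ and $\epsilon\le1/12$. Let $\nu$ be uniform and the noise standard Gaussian. For every learner that uses at most*
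$$\frac{c\,n\min\{n,k^{5/3}\}}{\epsilon^2\log n}$$
*rounds, there is a matrix satisfying (A1) on which its output is $\epsilon$-optimal with probability at most $1/10$.*

Ignoring the rank gives the upper bound $\tilde O(n^2/\epsilon^2)$. For $k<C\log^3n$, the lower bound $\Omega(kn/\epsilon^2)$ of Lee et al. (2023) matches Theorem 1 up to logarithms. So the rate is determined for every rank.

**Corollary 3.** *For $m=n\ge C$, $1\le k\le n$ and $\epsilon\le c$, the minimax number of rounds needed to find an $\epsilon$-optimal policy with probability $2/3$ is $\tilde\Theta\big(n\min\{n,k^{5/3}\}/\epsilon^2\big)$.*

**Corollary 4.** *For $n,k,\nu$ and noise as in Theorem 2, every learner has, on some matrix satisfying (A1),*
$$\mathbb E\sum_{t=1}^T\Big(\max_jM_{i_tj}-M_{i_tj_t}\Big)\ge c\min\Big\{T,\sqrt{nT\min\{n,k^{5/3}\}/\log n}\Big\}.$$

**Remarks.** Theorem 2 applies when $n$ is polynomial in $k$, so the extra factor $k^{2/3}$ cannot be absorbed into logarithms. It holds for arbitrarily small $\epsilon$, so the factor is not a start-up cost. The hard matrices are built from Gaussian factors and have no exceptional rows or columns.

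### 4.1 Comparison with prior work

The table takes $m=n$ and uniform contexts, and omits logarithms. Here $\mu$ is the incoherence and $\kappa$ is the condition number.

| | Reward matrix | Upper bound | Lower bound |
|---|---|---|---|
| Lee et al. (2023) | $k$ distinct rows | $kn/\epsilon^2$ | $kn/\epsilon^2$ |
| Lee et al. (2023) | rank $k$ | $n/\epsilon^{k+2}$ for fixed $k$ | $kn/\epsilon^2$ |
| Jedra et al. (2024) | rank $k$ | $\mathrm{poly}(k,\mu,\kappa)\,n/\epsilon^2$ | |
| This paper | rank $k\le n^{3/5}$ | $k^{5/3}n/\epsilon^2$ | $k^{5/3}n/\epsilon^2$ |

Jedra et al. describe their rate as $k(m+n)/\epsilon^2$ in a regime where $k$ is constant. Theorem 2 is consistent with this and shows that the formula does not extend to growing rank.

## 5 Proof sketch

We take $\eta=\epsilon$, treat $\phi$ as constant, and drop logarithms.

### 5.1 The algorithm

We express each column as a short combination of about $k$ anchors, up to a residual of mean square $\lambda=\epsilon^2/k$. This precision is needed because a rank-$k$ residual of that size can contain an entry of size $\epsilon$ in every row. Measuring the anchors to variance $\lambda$ would cost $k^2/\epsilon^2$ samples per row, which is too many.

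**Noisy anchors.** We measure the anchors only to variance $\lambda/x$, at a cost of $xk^2/\epsilon^2$ per row. Multiplying two independent measurements removes the bias from their Gram matrix. The product becomes accurate on a panel of $p=k/x^2$ rows, and regressing the columns on such panels costs $p/\epsilon^2$ per row. The two costs agree at $x=k^{-1/3}$.

**Coherence.** A panel need not represent every row. It does represent an average row, and we give up the others.

Columns cannot be given up in the same way, since one column may be best for everyone. The anchor search leaves at most $p$ unexplained columns, and we do not know which they are. Steps (c) and (d) discard half of the columns while keeping every column that would noticeably help more than a $\phi/p$ fraction of the rows.

### 5.2 The lower bound

Give user $v$ a Gaussian vector $a_v\in\mathbb R^k$. Give action $j$ the vector $b_j=a_u$ of a hidden partner $u$, and let the reward be $\epsilon\langle a_v,b_j\rangle/k$. With $\tau$ samples, a vector is learned at an average signal-to-noise ratio of $x=\epsilon^2\tau/k^2$ per coordinate. We add a low-rank nuisance term that prevents the learner from concentrating this information in a few directions.

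The learner can learn about $b_j$ only through users whose own vectors are known at ratio $x$. So it knows $b_j$ at ratio $x^2$ and $a_u$ at ratio $x$. Detecting that they are equal requires $kx^3\gtrsim1$, that is, $\tau\gtrsim k^{5/3}/\epsilon^2$.

To make this rigorous, we interpolate between $b_j=a_u$ and an independent $b_j$. The derivative of the success probability is controlled by products of three martingales. Their variances are small only for an average action, so we clip the run before they become large.

## 6 Conclusion

We determined the sample complexity of square low-rank contextual bandits up to logarithmic factors. For $k\le n^{3/5}$ it exceeds the parameter count by a factor of $k^{2/3}$, which separates low-rank rewards from clustered ones. We leave open the sharp rate for very unequal $m$ and $n$, and whether the regret bound of Corollary 4 is tight.

## Appendix A. Preliminaries

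We use the following standard facts.

**(P1)** Let $G\in\mathbb R^{p\times t}$ have independent centered $h$-subgaussian entries, and fix $B\in\mathbb R^{t'\times p}$. With probability at least $1-e^{-z}$,
$$\|BG\|\le Ch\|B\|\sqrt{t+t'+z}.$$
This follows from a union bound over nets of the two unit spheres.

**(P2)** A sum of independent indicators with mean at most $\mu$ exceeds $2\mu+z$ with probability at most $e^{-z}$.

**(P3)** For $t\le d$, all singular values of a $t\times d$ standard Gaussian matrix are within $\sqrt t+z$ of $\sqrt d$, with probability at least $1-2e^{-z^2/2}$ (Vershynin, 2010).

**(P4)** Let $a,b$ be jointly Gaussian standard vectors with $\mathbb E\,ab^\top=\rho I$. If $\Phi$ is smooth with polynomially bounded derivatives, then for $0<\rho<1$ (Price, 1958),
$$\frac{d}{d\rho}\mathbb E\,\Phi(a,b)=\mathbb E\sum_l\partial_{a_l}\partial_{b_l}\Phi(a,b).$$

**(P5)** A continuous martingale $\mathcal M$ started at zero satisfies $\mathbb E\sup|\mathcal M|\le C\,\mathbb E\langle\mathcal M\rangle_\infty^{1/2}$. This is the Burkholder–Davis–Gundy inequality (Revuz and Yor, 1999).

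## Appendix B. Proofs for the algorithm

Throughout, $\eta,\phi\in[\epsilon,1]$. "With high probability" means outside a union of $\mathrm{poly}(m,n,1/\epsilon,\ell)$ events, each of probability $e^{-\Omega(\ell)}$. For large $C_0$ the total failure probability is below $\delta$. If a budget proved below is exceeded, or a required inverse or minimum does not exist, the learner stops with an arbitrary output.

The parameters satisfy
$$\sigma=k^{1/6}\sqrt\lambda,\qquad k^{1/3}\sqrt{s\ell/p}\le\ell^{-1/2}.\tag{1}$$

### B.1 Choosing the anchors

We first show that the product of two noisy copies estimates a regularized Gram matrix.

**Lemma 5.** *Fix $A\in\mathbb R^{p\times t}$ with $t\le s+1$. Let $Z=A+G$ and $Z'=A+G'$, where all entries of $G,G'$ are independent, centered and $\sigma$-subgaussian. Put*
$$H=A^\top A/p+\lambda I,\qquad \hat H=Z^\top Z'/p+\lambda I.$$
*With probability at least $1-3e^{-3s\ell}$,*
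$$\|H^{-1/2}Z^\top\|\le Ck^{1/6}\sqrt p,\qquad \|H^{-1/2}Z^\top G'\|\le\frac{p\sqrt\lambda}{4},\qquad \|H^{-1/2}\hat HH^{-1/2}-I\|\le\frac12.$$

*Proof.* We apply (P1) three times with $z=3s\ell\le p$. First, $\|G\|\le C\sigma\sqrt p$. Since $\|H^{-1/2}A^\top\|\le\sqrt p$ and $\|H^{-1/2}\|\le\lambda^{-1/2}$, this gives the first bound.

Next, conditionally on $G$ and using (1),
$$\|H^{-1/2}Z^\top G'\|\le C\sigma k^{1/6}\sqrt{ps\ell}\le Cp\sqrt{\lambda/\ell}\le p\sqrt\lambda/4.$$
The same bound holds for $\|H^{-1/2}A^\top G\|$. The last claim follows from $\hat H-H=(G^\top A+Z^\top G')/p$. ∎

For $j\notin S$ define
$$r_U(j\mid S)=\lambda+\min_w\Big(\|M_{U,j}-M_{U,S}w\|^2/p+\lambda\|w\|^2\Big).$$
This is the quantity tested in Algorithm 2, with $M$ in place of $Z$ and $Z'$. Call $j$ *explained* by $S$ if $j\in S$ or $\Pr_U[r_U(j\mid S)\le6\lambda]\ge0.9$. An explained column stays explained as $S$ grows.

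**Lemma 6 (Anchors).** *With high probability, Algorithm 2 returns a set with $|S|\le s$ that explains all but at most $p$ columns of $\mathcal C$.*

*Proof.* Apply Lemma 5 to every panel drawn and every set of at most $s+1$ columns. There are at most $e^{2s\ell}$ such sets. So with high probability, as long as $|S|\le s$, the tested quantity lies between $\frac12r_U(j\mid S)$ and $\frac32r_U(j\mid S)$. Thus a tested column is added if $r_U>6\lambda$, and is not added if $r_U\le2\lambda$.

*The size of $S$.* Write $M=XY^\top$, where $X,Y$ have $k$ columns and entries in $[-1,1]$. To obtain this, let $X$ be a basis of columns of $M$ of maximum volume, use Cramer's rule, and pad with zeros. Put
$$P=\frac\lambda kI+\sum_{i\in S}(Y^i)^\top Y^i.$$

Suppose $Y^jP^{-1}(Y^j)^\top\le1$. Then $Y^j=\sum_{i\in S}w_iY^i+\sqrt{\lambda/k}\,z^\top$ for some $w,z$ with $\|w\|^2+\|z\|^2\le1$. Every row of $X$ has squared norm at most $k$, so
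$$r_U(j\mid S)\le\lambda+\lambda\|z\|^2+\lambda\|w\|^2\le2\lambda.$$
Hence every added column has $Y^jP^{-1}(Y^j)^\top>1$, and adding it at least doubles $\det P$. Bounding the determinant by the trace gives $2^{|S|}\le(1+nk/\lambda)^k\le2^{k\ell}$. So $|S|$ never reaches $s+1$.

*Unexplained columns.* Each new pair $(j,U)$ is independent of the current $S$. While more than $p$ columns are unexplained, the pair has $j\notin S$ and $r_U(j\mid S)>6\lambda$ with conditional probability at least $p/(10|\mathcal C|)$. Over all tests these lower bounds sum to at least $4s$.

By the Chernoff bound, the probability that more than $p$ columns stay unexplained while at most $s$ such pairs occur is at most $e^{-s}$. Each such pair adds a column, so more than $s$ of them cannot occur. ∎

### B.2 Regression

The Gram matrix of a panel need not dominate every row. We show that it dominates an average one.

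**Lemma 7.** *All but $\phi N$ rows $i$ have the following property. With probability at least $0.9$ over the panel $U$, there is a vector $\gamma$ with $M^i=\gamma^\top M_U$ and $p\|\gamma\|^2\le20k/\phi$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the column space of $M_{U\cup\{i\}}$, and let $h=\Pi_{ii}$. Suppose $i$ is uniform. Given the set $U\cup\{i\}$, the row $i$ is uniform in it, so $\mathbb Eh\le k/p$.

By Markov's inequality, all but $\phi N$ rows have $\mathbb E_Uh\le k/(\phi p)$. For these rows, $h\le10k/(\phi p)\le1/2$ with probability at least $0.9$.

If $i\in U$, take $\gamma=\Pi_{U,i}$, which has $\|\gamma\|^2=h$. Otherwise take $\gamma=\Pi_{U,i}/(1-h)$, which has $\|\gamma\|^2=h/(1-h)\le2h$. ∎

Call these rows *regular*.

**Lemma 8 (Regression, main).** *Let $|S|\le s$, let $j\in\mathcal C\setminus S$ be explained, and let $i$ be regular. One run of Algorithm 3 gives $|\hat M_{ij}-M_{ij}|\le C\eta\sqrt\ell$ with probability at least $3/4$.*

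*Proof.* With probability at least $0.8$, the panel satisfies both $r_U(j\mid S)\le6\lambda$ and the conclusion of Lemma 7. Fix such a panel and put $A=M_{U,S}$. Then
$$M_{U,j}=Aw+e,\qquad\|w\|^2\le5,\qquad\|e\|^2\le5\lambda p.$$

Use the notation of Lemma 5 for the two tables restricted to $U\times S$. Write $R_{U,j}=M_{U,j}+\xi$ and $(Z''_{i,S})^\top=a+g$, where $a=A^\top\gamma$. The noises $G,G',\xi,g$ are independent. We have
$$|M_{ij}-a^\top w|=|\gamma^\top e|\le10\eta,\qquad\|H^{-1/2}a\|\le\sqrt{20k/\phi}=\eta\sqrt{20/\lambda}.\tag{2}$$
All remaining estimates hold with high probability. Lemma 5 gives $\|H^{1/2}\hat H^{-1}H^{1/2}\|\le2$.

Since $R_{U,j}=Z'w-G'w+e+\xi$, we can write $\hat w_j=w+d_1+d_2$, where
$$d_1=\hat H^{-1}\big(A^\top e/p+G^\top e/p-Z^\top G'w/p-\lambda w\big),\qquad d_2=\hat H^{-1}Z^\top\xi/p.$$

*Bounding $d_1$.* After multiplication by $H^{-1/2}$, each of the four terms in parentheses has norm $O(\sqrt\lambda)$. For the first and last this is immediate, and for the third it is Lemma 5. For the second, (P1) gives the bound $C\sigma\sqrt{s/p}$, and (1) applies.

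So $\|H^{1/2}d_1\|\le C\sqrt\lambda$. Therefore $\|d_1\|\le C$, and $|a^\top d_1|\le C\eta$ by (2).

*Bounding $d_2$.* We have $H^{1/2}d_2=B\xi$, where $B$ is independent of $\xi$ and $\|B\|\le Ck^{1/6}/\sqrt p$. By (P1) and (2),
$$|a^\top d_2|\le C\eta\sqrt\ell\,\sqrt{k/\phi}\;k^{1/6}/\sqrt p\le C\eta,\qquad\|d_2\|\le C\eta\,k^{1/6}\sqrt{s/(\lambda p)}.$$

*The noise in row $i$.* By (P1) and (1),
$$|g^\top\hat w_j|\le C\sigma\sqrt\ell\,\|\hat w_j\|\le C\sigma\sqrt\ell+C\eta\,k^{1/3}\sqrt{s\ell/p}\le C\eta\sqrt\ell.$$

Finally, $\hat M_{ij}-M_{ij}=(a^\top w-M_{ij})+a^\top d_1+a^\top d_2+g^\top\hat w_j$, and each term has been bounded. ∎

### B.3 One scale

**Lemma 9.** *With high probability, Select$(\eta,\phi)$ uses $O(k^{5/3}\ell^6/(\eta\phi)^2)$ sweeps, and all but $2\ell\phi N$ rows return a column within $C\eta\sqrt\ell$ of their best.*

*Proof.* With high probability, $|V_{ij}-M_{ij}|\le C\eta\sqrt\ell$ for all entries. Condition on $V$ and consider one iteration. Say that $j$ *helps* row $i$ if $V_{ij}>v_i$.

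*Progress.* With high probability, each row draws in step (c) one of its top $\lceil|\mathcal C|/(8q)\rceil$ columns according to $V$. It is then helped by at most $|\mathcal C|/(8q)$ columns. So the expected number of columns surviving step (d) is at most $|\mathcal C|/8$. By (P2), at most $|\mathcal C|/4+\ell\le|\mathcal C|/2$ survive. Hence there are at most $\ell$ iterations.

*Correctness.* A column that helps more than $\ell N/q$ rows survives with high probability. By Lemma 6, the unexplained columns removed in one iteration therefore help at most $p\ell N/q\le\phi N$ rows in total. Give up these rows in every iteration, together with the irregular rows. This is at most $2\ell\phi N$ rows.

Let $i$ be any other row, and let $j$ be its best column. If $j$ is listed, we are done. Otherwise $j$ is removed in some iteration, and there are two cases.

- If $j$ is unexplained in that iteration, it does not help $i$. So a column listed in step (c) has $V$-value at least $V_{ij}$.
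- If $j$ is explained, then $p+1$ listed columns were rated at least as high as $j$ in step (b), and one of them is explained. By Lemma 8 and Hoeffding's inequality, both medians are accurate to $C\eta\sqrt\ell$ with high probability.

In both cases the list contains a column within $C\eta\sqrt\ell$ of the best. Step 3 loses at most another $C\eta\sqrt\ell$.

*Cost.* A batch of measurements takes as many sweeps as the largest number of samples it needs in one row. We use $|\mathcal C|\le N$ and (P2).

- In Algorithm 2, all pairs $(j,U)$ can be drawn and measured in one batch, in which each row lies in $O(s)$ panels. Each new anchor is then measured in all rows. The cost is $O(s/\sigma^2)$.
- One run of Algorithm 3 costs $O(s/\sigma^2+p/\eta^2)$.
- Steps (c) and (d), together with measuring the columns listed in one iteration, cost $O(q\ell/\eta^2)$.

Summing over the $\ell$ runs in each iteration and over the iterations gives the bound. ∎

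### B.4 Putting everything together: proof of Theorem 1

*Equally likely rows.* Fix $\epsilon'\in[\epsilon,1]$. Run Select$(2^t\epsilon',2^{-t})$ for every integer $t\ge0$ with $2^t\epsilon'\le1$. Each row measures its at most $\ell$ answers at level $\epsilon'$ and keeps the best. The cost is $O(k^{5/3}\ell^7/\epsilon'^2)$ sweeps.

By Lemma 9, for each $t$, at most a $2\ell2^{-t}$ fraction of the rows lose more than $C2^t\epsilon'\sqrt\ell$. No row loses more than 2. Summing over $t$, the average loss is $O(\ell^{5/2}\epsilon')$.

*General contexts.* We group contexts by frequency, as Lee et al. (2023) do. Form the empirical distribution $\hat\nu$ of $O(m\ell/\epsilon)$ contexts. With high probability, $\hat\nu_i\ge\epsilon/m$ implies $\hat\nu_i/2\le\nu_i\le2\hat\nu_i$, and the other contexts have total mass $O(\epsilon)$.

Split the frequent contexts dyadically by $\hat\nu_i$ into at most $\ell$ groups. Consider a group of $m'$ contexts with empirical mass $\mu$. If $\mu<\epsilon^2$, ignore it.

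Otherwise replace each of its contexts by $\lceil n/m'\rceil$ identical rows, and assign each arrival to a uniformly random copy. The rank does not increase, and the number of rows $N$ lies in $[n,m+n]$. Each row has probability between $\mu/(4N)$ and $4\mu/N$. So with high probability every sweep finishes within $O(N\ell/\mu)$ rounds.

Run the procedure above with $\epsilon'=\epsilon/\sqrt\mu$, and give each context the best measured answer among its copies. The group uses $O(k^{5/3}\ell^8(m+n)/\epsilon^2)$ rounds and contributes $O(\mu\ell^{5/2}\epsilon')=O(\ell^{5/2}\epsilon)$ to the loss.

The total loss is $O(\ell^{7/2}\epsilon)$, so dividing $\epsilon$ by a polylogarithmic factor proves the theorem. All computations are averages, sorts and linear systems of polynomial size. ∎

## Appendix C. Proof of the lower bound

### C.1 The instance

Let $K=1000$ and let $c_0$ be a small constant. The constant $C$ in Theorem 2 is chosen large after $c_0$. Set
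$$L=\log n,\quad d=\lfloor\min\{k/3,n^{3/5}\}\rfloor,\quad\Delta=10\epsilon,\quad\beta=\frac\Delta d,\quad\tau=\frac{c_0d^{5/3}}{\Delta^2L},\quad x=\beta^2\tau=\frac{c_0}{d^{1/3}L}.$$
It suffices to treat learners that use $T\le n\tau$ rounds.

Let $n'=\lfloor n/2\rfloor$, and let $f:[n']\to[n]$ be a uniformly random injection. For $v,i\in[n]$, let $a_v,g_v,h'_v,h_i,g'_i$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $b_i=a_{f(i)}$ for $i\le n'$, and $b_i=0$ otherwise. Define
$$M_{vi}=X_{vi}+\tau^{-1/2}\big(\langle g_v,h_i\rangle+\langle h'_v,g'_i\rangle\big),\qquad X_{vi}=\beta\langle a_v,b_i\rangle.\tag{3}$$
This matrix has rank at most $3d\le k$.

With probability $1-o(1)$, every $\|a_v\|^2$ lies in $[0.9d,1.1d]$, and every inner product of two independent vectors in (3) is $O(\sqrt{dL})$. Since $d/L^3$ exceeds a large constant, we then have
$$0.8\Delta\le M_{f(i),i}\le1.2\Delta\le1\ \ (i\le n'),\qquad|M_{vi}|\le0.2\Delta\ \text{ for all other entries.}\tag{4}$$

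Call $j\le n'$ *found* if the output satisfies $\pi(f(j))=j$. Under (4), each column that is not found adds at least $6\epsilon/n$ to the loss. So an $\epsilon$-optimal policy finds at least $n'-n/6\ge n/4$ columns.

With probability $1-o(1)$, each context occurs at most $2\tau$ times. From now on we fix such a sequence of contexts. Let $W_{vi}$ be the number of samples taken so far at entry $(v,i)$, and let $c_i=\sum_vW_{vi}$.

### C.2 Local Gram matrices under arbitrary weights

The matrix $\sum_iw_ib_ib_i^\top$ can have norm about $d\sum_iw_i$. The next lemma shows that the nuisance term reduces the factor $d$ to $O(L)$, for all weights at once. Put $t=\lfloor d/(64L)\rfloor$.

**Lemma 10.** *Suppose that any $t$ of the $b_i$ form a matrix of norm at most $2\sqrt d$. Suppose also that any $t$ of the $h_i$ form a matrix with singular values in $[\sqrt d/2,2\sqrt d]$. Then for all weights $w_i\ge0$ and all $\alpha\in\mathbb R^d$,*
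$$\min_\gamma\Big\{\sum_iw_i\big(\langle\alpha,b_i\rangle-\langle\gamma,h_i\rangle\big)^2+\tau\|\gamma\|^2\Big\}\le CL\Big(\tau+\sum_iw_i\Big)\|\alpha\|^2.$$

*Proof.* Sort the indices by decreasing weight and cut them into blocks of size $t$. Let $\gamma$ be the shortest vector that makes every residual in the first block zero. Then $\|\gamma\|\le4\|\alpha\|$.

On each later block the squared residuals sum to at most $100d\|\alpha\|^2$. Each weight in that block is at most the average weight in the preceding block. So the expression is at most $\big(100(d/t)\sum_iw_i+16\tau\big)\|\alpha\|^2$. ∎

By (P3) with $z=\sqrt d/4$ and a union bound over at most $n^t\le e^{d/64}$ subsets, the hypotheses fail with probability at most $4e^{-d/64}\le n^{-100}$. The same holds for the families $(a_v)$ and $(h'_v)$.

### C.3 Derivatives of an adaptive experiment

We next replace an adaptive experiment by one that observes each parameter separately.

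**Lemma 11.** *Consider an experiment with parameter $\theta\in\mathbb R^r$. Given the past, its $t$-th observation, for $t\le T$, is $y_t\sim N(o_t+\langle z_t,\theta\rangle,\varsigma_t^2)$. Here $o_t,z_t$ and $\varsigma_t>0$ are functions of the past and do not depend on $\theta$. Suppose that*
$$J_t:=\sum_{t'\le t}z_{t'}z_{t'}^\top/\varsigma_{t'}^2\preceq\mathrm{diag}(\kappa_t),$$
*where the "clocks" $\kappa_t\in\mathbb R^r$ are bounded, nondecreasing in $t$, and determined before step $t$.*

*Let $B_1,\dots,B_r$ be independent standard Brownian motions. The experiment can be simulated, without knowing $\theta$, by reading $B_i(\cdot)+\theta_i\,\cdot$ up to time $\kappa_{t,i}$ before step $t$. For every event $\mathcal A$ of the experiment and every set $I$ of distinct coordinates,*
$$\Big(\prod_{i\in I}\partial_{\theta_i}\Big)\Pr\nolimits_\theta(\mathcal A)\Big|_{\theta=0}=\mathbb E_0\Big[1_{\mathcal A}\prod_{i\in I}B_i(\kappa_{T,i})\Big].$$

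*Proof.* Call a vector with law $N(Q\theta,Q)$ an observation of precision $Q$. The sum of independent observations of precisions $Q_1$ and $Q_2$ has precision $Q_1+Q_2$, and it is sufficient for $\theta$. Sampling from the conditional law given the sum therefore splits an observation of precision $Q_1+Q_2$ into two independent ones, without knowledge of $\theta$.

The simulator keeps a reserve observation. Given the simulated history after step $t$, the reserve has precision $\mathrm{diag}(\kappa_t)-J_t$. It starts at zero, with $\kappa_0=0$.

At step $t$, the simulator adds the newly read increments to the reserve, which raises its precision to $\mathrm{diag}(\kappa_t)-J_{t-1}$. It splits off a part of precision $z_tz_t^\top/\varsigma_t^2$ and defines $y_t$ by equating that part to $z_t(y_t-o_t)/\varsigma_t^2$. If $z_t=0$, it draws $y_t$ directly. The two parts are conditionally independent, so $y_t$ has the right law and the invariant is preserved.

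The likelihood ratio of everything the simulator reads, relative to $\theta=0$, is
$$\prod_i\exp\big(\theta_iB_i(\kappa_{T,i})-\theta_i^2\kappa_{T,i}/2\big).$$
Differentiating under the expectation gives the formula. ∎

**Lemma 12.** *Let $B_v,B'_v$, for at most $n$ indices $v$, be independent standard Brownian motions, read adaptively as above up to final times $\kappa_v,\kappa'_v\le4n\tau$. If $\sum_v\kappa_v\kappa'_v\le Q$ always holds, then*
$$\mathbb E\Big|\sum_vB_v(\kappa_v)B'_v(\kappa'_v)\Big|\le C\sqrt{L(Q+\tau^2/n)}.$$

*Proof.* Put $z_0=\tau/n^3$ and
$$\Xi=\max_v\sup_{z\le4n\tau}\frac{B_v(z)^2+B'_v(z)^2}{z+z_0}.$$
The reflection principle on $O(L)$ dyadic intervals, with a union bound, gives $\mathbb E\,\Xi=O(L)$.

Advance the clocks one at a time. The sum in the statement then evolves as a continuous martingale. Its quadratic variation is
$$\sum_v\Big(\int B_v^2\,d\kappa'_v+\int B_v'^2\,d\kappa_v\Big)\le\Xi\sum_v\big((\kappa_v+z_0)\kappa'_v+(\kappa'_v+z_0)\kappa_v\big)\le\Xi\,(2Q+8\tau^2/n).$$
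Now apply (P5). ∎

### C.4 Clipping the run

Fix $j\le n'$ and put $u=f(j)$. If $v=f(i)$ for some $i\ne j$, write $\bar v=i$. Terms that involve an undefined $\bar v$ are zero; in particular, $\bar u$ is undefined. The *load* of $v$ is $\Lambda_v=3\tau+c_{\bar v}$.

Consider the conditions
$$\text{(i)}\ \sum_vW_{vj}\Lambda_v\le K\tau^2,\qquad\text{(ii)}\ W_{uj}\le\frac{K^2\tau}{n},\qquad\text{(iii)}\ \sum_vW_{vj}W_{u\bar v}\le\frac{K^2\tau^2}{n}.$$
The *clipped run* halts just before a sample that would violate one of them. Let $\mathcal A_j$ be the event that one of the following occurs:

- the run halts at a sample that would not violate (i);
- the run never halts, $\pi(u)=j$, and $|\pi^{-1}(j)|\le K$.

Condition (i) can fail for a given column, but it holds on average. At the end of the original run, its left sides sum over $j$ to at most $2\tau\cdot4n\tau$. So it fails for at most $8n/K$ columns. At most $n/K$ columns have $|\pi^{-1}(j)|>K$. For every other found column, $\mathcal A_j$ occurs. Hence
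$$\mathbb E\,\#\{\text{found columns}\}\le\frac{9n}K+\sum_{j\le n'}\Pr(\mathcal A_j).\tag{5}$$

Let $\Pr_\rho$ be the model in which $b_j$ is replaced by $\rho a_u+\sqrt{1-\rho^2}\,b'$, where $b'$ is a new standard Gaussian vector. The true model is $\Pr_1$.

**Lemma 13.** $\Pr_0(\mathcal A_j)\le3/K$.

*Proof.* Condition on the values of $f$ away from $j$. Under $\Pr_0$, the row $u$ is uniform over at least $n/2$ rows and is independent of the original run. Condition (i) does not depend on $u$.

Consider the counts at the last time when (i) holds. Averaging over $u$,
$$\mathbb E_uW_{uj}\le\frac{2c_j}n\le\frac{2K\tau}{3n},\qquad\mathbb E_u\sum_vW_{vj}W_{u\bar v}\le\frac2n\sum_vW_{vj}c_{\bar v}\le\frac{2K\tau^2}n.$$
By Markov's inequality, the first alternative in $\mathcal A_j$ has probability at most $8/(3K)$. The second has probability at most $2K/n$, which is below $1/(3K)$ for large $n$. ∎

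**Lemma 14 (Interpolation, main).** *If $c_0$ is small enough, then $\Pr_1(\mathcal A_j)\le\Pr_0(\mathcal A_j)+1/K$.*

*Proof.* Fix $f$. For given $h,h'$, let $F(X)$ be the probability of $\mathcal A_j$ when the first term in (3) is an arbitrary matrix $X$. This probability averages over $g,g'$, the reward noise and the learner's randomness. There are at most $T$ Gaussian observations, so $F$ is smooth with bounded derivatives. We write these derivatives as multilinear forms $F',F'',F'''$.

*Step 1: the derivative in $\rho$.* Regard $X$ as a function of $a_1,\dots,a_n$ and $b_j$. Let $E_{vi}$ be the matrix units, and put
$$D_{vl}=\beta^{-1}\frac{\partial X}{\partial a_{vl}}=\sum_ib_{il}E_{vi}+\sum_{v'}a_{v'l}E_{v'\bar v}.$$
We have $\partial F/\partial b_{jl}=\beta\sum_va_{vl}F'[E_{vj}]$. So (P4) gives
$$\frac d{d\rho}\mathbb EF=\mathbb E\Big[\beta d\,F'[E_{uj}]+\beta^2\sum_{v,l}a_{vl}F''[D_{ul},E_{vj}]\Big].$$

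For $v\ne u$, the coordinate $a_{vl}$ is independent of all the other variables. We integrate by parts in it, using $\partial D_{ul}/\partial a_{vl}=E_{u\bar v}$. The derivative becomes $\mathbb E[T_1+T_2+T_3+T_4]$, where
$$T_1=\beta d\,F'[E_{uj}],\qquad T_2=\beta^2\sum_la_{ul}F''[D_{ul},E_{uj}],$$
$$T_3=\beta^2d\sum_{v\ne u}F''[E_{u\bar v},E_{vj}],\qquad T_4=\beta^3\sum_{v\ne u}\sum_lF'''[D_{vl},D_{ul},E_{vj}].$$

*Step 2: the clocks.* Fix $a,b,h,h'$. Consider the clipped run at $X+D(\theta)$, where $\theta=(\omega,\chi,\alpha)$ and
$$D(\theta)=\sum_v\omega_vE_{vj}+\sum_v\chi_vE_{u\bar v}+\sum_{v,l}\alpha_{vl}D_{vl}.$$

Given $\theta$ and the past, $(g,g')$ is Gaussian, with mean affine in $\theta$ and covariance free of $\theta$. So the rewards have the form required in Lemma 11. After halting we use dummy observations with $z_t=0$.

The learner's choices contribute no factor that depends on $\theta$ or $(g,g')$ to the likelihood. Integrating out $(g,g')$ and comparing the terms quadratic in $\theta$ gives $\theta^\top J_t\theta=\mathcal I(D(\theta))$, where
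$$\mathcal I(D)=\min_{\gamma,\gamma'}\Big\{\sum_{v,i}W_{vi}\big(D_{vi}-\langle\gamma_v,h_i\rangle-\langle h'_v,\gamma'_i\rangle\big)^2+\tau\sum_v\|\gamma_v\|^2+\tau\sum_i\|\gamma'_i\|^2\Big\}$$
and $W$ counts the first $t$ samples.

Split $D(\theta)$ into four parts: the $\omega$ terms, the $\chi$ terms, the row parts of the $D_{vl}$, and their column parts. Since $\mathcal I$ is a nonnegative quadratic form, $\mathcal I(D(\theta))$ is at most four times the sum of its values on these parts.

For the first two parts take $\gamma=\gamma'=0$. For the third take $\gamma'=0$ and apply Lemma 10 in each row. For the fourth take $\gamma=0$ and apply it in each column. This yields
$$\mathcal I(D(\theta))\le\sum_v\big(4W_{vj}\,\omega_v^2+4W_{u\bar v}\,\chi_v^2+\Gamma\Lambda_v\|\alpha_v\|^2\big).\tag{6}$$

Here $\Gamma=CL$ when the hypotheses of Lemma 10 hold for both pairs of families. Otherwise, taking $\gamma=\gamma'=0$ gives (6) with $\Gamma=C\max_{v,i}\{1,\|a_v\|^2,\|b_i\|^2\}$. For every $\rho$, the nonzero $b_i$ are independent standard Gaussian vectors. So the second case has probability at most $2n^{-100}$, and $\mathbb E\,\Gamma=O(L)$.

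We apply Lemma 11 with the coefficients in (6) as clocks. Write $B(\omega_v)$, $B(\chi_v)$ and $B(\alpha_v)\in\mathbb R^d$ for the final Brownian values.

*Step 3: the four terms.* By (ii), $\mathbb E\,B(\omega_u)^2\le4K^2\tau/n$. Hence
$$|T_1|\le C\sqrt{xd^2/n}.$$

The clock of $\alpha_u$ is the constant $3\Gamma\tau$, so $B(\alpha_u)\sim N(0,3\Gamma\tau I)$. By Cauchy–Schwarz,
$$|T_2|\le\beta^2\,\mathbb E\big|\langle a_u,B(\alpha_u)\rangle B(\omega_u)\big|\le Cx\|a_u\|\sqrt{\Gamma/n}.$$

By (iii) and Lemma 12,
$$|T_3|\le\beta^2d\;\mathbb E\Big|\sum_{v\ne u}B(\chi_v)B(\omega_v)\Big|\le Cxd\sqrt{L/n}.$$

For $T_4$, read $B(\alpha_u)$ first and condition on it. Let $e$ be its direction. For $v\ne u$, the value $\Gamma^{-1/2}\langle e,B(\alpha_v)\rangle$ is a standard Brownian motion read up to time $\Lambda_v\le4n\tau$. By (i) and Lemma 12,
$$|T_4|\le\beta^3\,\mathbb E\Big|\sum_{v\ne u}B(\omega_v)\langle B(\alpha_v),B(\alpha_u)\rangle\Big|\le C\beta^3\sqrt{\Gamma\tau d}\,\sqrt{\Gamma L\tau^2}=C\Gamma\sqrt{Ldx^3}.$$

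Now average over $a,b,h,h'$. Using $\mathbb E\,\Gamma=O(L)$, $x=c_0/(d^{1/3}L)$ and $d^{5/3}\le n$, we get
$$\Big|\frac d{d\rho}\mathbb EF\Big|\le C\Big(\sqrt{xd^2/n}+xd\sqrt{L/n}+\sqrt{L^3dx^3}\Big)\le C\sqrt{c_0}.$$
The constant $C$ here does not depend on $c_0$. Choose $c_0$ so that the right side is at most $1/K$, integrate over $\rho$, and average over $f$. ∎

### C.5 Putting everything together

*Proof of Theorem 2.* By (5) and Lemmas 13 and 14, the expected number of found columns is at most $11n/K$. So at least $n/4$ columns are found with probability at most $44/K=0.044$.

The event (4) and the bound on the context counts each fail with probability $o(1)$. Conditionally on (4), the learner therefore succeeds with probability at most $1/10$. Some fixed matrix satisfying (4), and hence (A1), has the same property. ∎

*Proof of Corollary 4.* Given a learner with horizon $T$, choose a round uniformly at random. For each context, output an action drawn as the learner would have drawn it in that round. The expected loss of this policy is the expected regret divided by $T$.

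Apply Theorem 2 with
$$\epsilon=\min\Big\{\frac1{12},\sqrt{\frac{c\,n\min\{n,k^{5/3}\}}{T\log n}}\Big\}.$$
On some matrix the loss exceeds $\epsilon$ with probability at least $0.9$. The expected regret on that matrix is at least $0.9\,\epsilon T$. ∎
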